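# OBLIVIOUS ROUTING OF BALANCED FLOWS IN UNDIRECTED NETWORKS: GENERAL COMMODITIES AND A NEARLY TIGHT TRADE-OFF FOR TWO TERMINALS

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study balanced flows when many commodities share an undirected network with $n$ vertices and $m$ edges. A commodity of volume $v$ may put at most $\alpha(e)v$ on edge $e$, and its route must be fixed obliviously, i.e., before any volume is known. The fixed routes may exceed the rates $\alpha$ by a factor $\sigma$. Their congestion is compared with that of an optimum which knows the volumes and keeps the rates exactly.

For commodities with arbitrary supply-demand vectors, we achieve $\sigma=O(\log^2 n\log m)$ with competitive ratio $O(\log^3 n\log(m\alpha^*))$, where $\alpha^*=\max\alpha/\min\alpha$. We also show that a polylogarithmic ratio requires $\sigma=\Omega(\log n/\log\log n)$ in the worst case. For unit two-terminal commodities and $1\le\sigma\le2$, the worst-case optimal ratio is $1+(2-\sigma)\sqrt n$ up to factors polylogarithmic in $n$, with no dependence on capacities or rates. For $\sigma=1$ it lies between $\Omega(\sqrt n)$ and $O(\sqrt n\log n)$.

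## 1. Introduction

Minoux [13] introduced balanced flows to protect a communication network against the failure of a line. A flow of value $v$ is balanced if each edge $e$ carries at most $\alpha(e)v$, so that one failure destroys only a prescribed share of it. Nakayama [14] gave a polynomial time algorithm for finding a maximum balanced flow with arbitrary rational rates $\alpha$. For the constant rate $1/h$, acyclic balanced flows are the $h$-route flows of Kishimoto [11], which are combinations of systems of $h$ edge-disjoint paths. These works treat one commodity. A communication network carries many, and their volumes are unknown when the routes are installed.

Without the balancing constraint, this difficulty is well understood. Räcke [15] proved that every undirected network has fixed routes whose congestion is within $O(\log n)$ of the optimum for all volumes. Polynomial lower bounds hold for directed networks [2] and for vertex capacities [10]. Ghaffari et al. [8] obtained a polylogarithmic ratio under a relaxed bound on path lengths.

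For several commodities with redundancy, Bagchi et al. [3] studied the online admission of requests for disjoint paths. Barman and Chawla [4] and Chuzhoy et al. [7] studied the related cut problems, often with a relaxed connectivity requirement. We know of no published bound for oblivious routing under the balancing constraint.

This paper asks how much congestion obliviousness costs when the rates may be exceeded by a factor $\sigma\ge1$. We treat undirected networks with Minoux's constraint, without the additive terms and lower capacities allowed in [14]. There are two main results.

* **General commodities** (Theorem 13 and Example 2). One routing serves all supply-demand vectors at once, with $\sigma=O(\log^2n\log m)$ and ratio $O(\log^3n\log(m\alpha^*))$. This includes commodities with many sources and sinks, and pairs asking for different levels of protection. Some networks force the ratio $\Omega(n^{1/(42\sigma)})$, so no constant $\sigma$ gives a polylogarithmic ratio.
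* **Unit two-terminal commodities** (Theorem 14 and Example 1). For $1\le\sigma\le2$, every network admits the ratio $O((2-\sigma)\sqrt n\log n+\log^7n\log\log n)$, and some networks force $\Omega((2-\sigma)\sqrt n)$. In particular, exact $h$-route flows admit the ratio $O(\sqrt n\log n)$ for every $h$ and all capacities.

Several devices are borrowed. The telescoping sum in Routing I follows the fundamental lemma of real interpolation [6]. The reduction from congestion to lengths follows [15]. Routing III uses Seymour's region growing [16], and it discards vertices as in [8, 12].

## 2. The Oblivious Balanced Flow Problem

Let $N=(G=(V,E),c,\alpha)$ be a network. Here $G$ is a connected undirected graph with $n=|V|\ge4$ and $m=|E|$, possibly with parallel edges. The capacities $c$ and the balancing rates $\alpha$ are positive. Logarithms are to base 2.

Fix an orientation of the edges. A *flow* is a vector $f\in\mathbf R^E$, and its boundary $\partial f\in\mathbf R^V$ gives the net outflow at each vertex. Absolute values, minima and inequalities of vectors are taken coordinatewise. We write $x(F)=\sum_{e\in F}x(e)$. The edges with one end in $S$ form $\delta(S)$, and those with both ends in $S$ form $E(S)$. Cancelling cycles keeps $\partial f$ and does not increase $|f|$. An acyclic flow is a sum of path flows of total value $\|\partial f\|_1/2$.

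A flow $f$ is *$\sigma$-balanced for* $b\in\mathbf R^V$ if

$$\partial f=b,\qquad |f|\le\sigma\alpha. \tag{1}$$

It is *balanced* if $\sigma=1$. A *commodity* is a vector $b\ne0$ having a balanced flow, and volume $v$ of it is shipped by $vf$. A commodity $\chi_s-\chi_t$, where $\chi_s$ is the unit vector of $s$, is called a *pair* and is identified with $\{s,t\}$.

A *demand* $d$ gives nonnegative volumes to finitely many commodities. It is *feasible* if there are balanced flows $g_b$ with

$$\sum_b d(b)\,|g_b|\le c. \tag{2}$$

We always take these flows acyclic. Let $\lambda(b)$ be the largest feasible volume of $b$ alone. For a pair, this is the maximum balanced flow value.

A *$\sigma$-balanced oblivious routing* fixes a $\sigma$-balanced flow $f_b$ for each commodity. Its *load* is

$$L(e)=\sup\Big\{\sum_b d(b)|f_b(e)| : d\text{ is feasible}\Big\}, \tag{3}$$

and its *competitive ratio* is $\max_e L(e)/c(e)$. Let $\rho_\sigma(N)$ be the least ratio when the commodities are restricted to pairs.

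When treating pairs, we make the following assumption. It is removed in the proof of Theorem 14.

**(A)** Every two vertices form a pair.

A *cut* $(S,Q)$ consists of a nonempty set $S\subsetneq V$ and a set $Q\subseteq\delta(S)$ with $\alpha(Q)<1$. Put $X=\delta(S)-Q$. The *value* of the cut is $c(X)/(1-\alpha(Q))$. A vector $x\ge0$ *covers* the cut if $x(X)\ge1-\alpha(Q)$. Thus $c/\tau$ covers exactly the cuts of value at least $\tau$.

**PROPOSITION 1.** Assume (A), and let $p$ be a pair.

(i) There is a balanced flow $f$ for $p$ with $|f|\le x$ if and only if $x$ covers all cuts separating $p$.

(ii) $\lambda(p)$ is the least value of a cut separating $p$.

(iii) In a feasible demand, the total volume of the pairs separated by a cut is at most the value of the cut.

(Proof) For (i), apply the max-flow min-cut theorem to the capacities $\min\{\alpha,x\}$. Taking $x=c/\tau$ gives (ii). For (iii), sum (2) over $X$. □

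By (ii), the relation "$s=t$ or $\lambda(\{s,t\})\ge\tau$" is an equivalence. We call its classes *$\tau$-blocks*. No cut of value less than $\tau$ splits a $\tau$-block.

We use three known theorems.

**THEOREM 2 [15].** There is $q=O(\log n)$ with the following property. For every positive $w\in\mathbf R^E$ there is a linear map $R$ from zero-sum vectors to flows such that $\partial Rb=b$, and such that the entrywise absolute value $\Pi$ of the matrix $R\partial$ satisfies $\Pi w\le qw$.

This is Räcke's routing, which is linear because it is a convex combination of tree routings. The inequality is its guarantee for the demand that sends $w(e)$ between the ends of every edge $e$. Note that $|R\partial g|\le\Pi|g|$ for every flow $g$.

**THEOREM 3 [9].** For nonnegative edge weights and $T\subseteq V$, there is a tree on $T$ with the following property. For each tree edge $st$, some minimum $s$–$t$ edge cut of $G$ divides $T$ as that tree edge does.

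**THEOREM 4 [5].** For a pseudometric on at most $n$ points and $r>0$, there is a random partition into parts of diameter $O(r\log n)$ in which any two points at distance at most $r$ lie together with probability at least $1/2$.

## 3. Routings for the Oblivious Balanced Flow Problem

We give three constructions. Routing I treats general commodities. Routings II and III treat pairs, with $\sigma=1$ and $\sigma=2+n^{-2}$ respectively.

Routings II and III take as input a positive length function $\ell$ with $\ell\cdot c=1$ and a probability distribution $\mu$ on $V$. They return a *partial routing*, i.e., a set $Y\subseteq V$ and a flow for each pair in $Y$. Its load is defined by (3), summing over these pairs only. The aim is to make $\ell\cdot L$ and $\mu(V-Y)$ small.

### 3.1 Routing of General Commodities

For each integer $j$, put

$$w_j=\min\{\alpha,\,2^{-j}c\}.$$

Then $w_j\le w_{j-1}\le2w_j$. Fix $R_j,\Pi_j$ for $w_j$, and $R,\Pi$ for $c$, as in Theorem 2. Let $a=\min\alpha$.

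For a commodity $b$, write $R_jb=f_j^-+f_j^+$, where $f_j^-(e)$ is $(R_jb)(e)$ truncated to the interval $[-qw_j(e),qw_j(e)]$.

**Routing I:**

Step 1: Put $j_0=\lfloor\log\lambda(b)\rfloor$ and $j_1=j_0+\lceil\log m\rceil+1$. For $j_0<j\le j_1$, put

$$F_j=R_j\partial(f_j^+-f_{j-1}^+)=R_j\partial(f_{j-1}^--f_j^-). \tag{4}$$

Step 2: Obtain $\bar F_j$ from $F_j$ by setting it to zero on the edges with $w_j(e)<a/m$. Put $\bar f=f_{j_1}^-+\sum_j\bar F_j$.

Step 3: Obtain $f'$ from $R(b-\partial\bar f)$ by cancelling cycles. Return $f_b=\bar f+f'$.

The two expressions in (4) agree because $\partial(f_j^-+f_j^+)=b$ for every $j$. The first will bound the load, and the second will bound the violation of the rates.

### 3.2 Routing of Pairs with Exact Rates

Let $\tau$ range over the integer powers of 2, and put $K=\sqrt n\log n$. Let $\mathcal C_\tau$ be the set of cuts with value in $[\tau/2,\tau)$. For $\tau$-blocks $P,P'$, define

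$$\mathrm{dist}_\tau(P,P')=\min\{\ell\cdot x : x\text{ covers all cuts of }\mathcal C_\tau\text{ separating }P\text{ and }P'\}.$$

Since these cuts split no $\tau$-block, this is a pseudometric. A pair $p$ is *$\tau$-relevant* if $\tau/n^2\le\lambda(p)<\tau$. Its ends then lie in different $\tau$-blocks $P,P'$. It is *$\tau$-far* if moreover $\mathrm{dist}_\tau(P,P')>1/(K\tau)$.

**Routing II:**

Step 1: For each $\tau$, apply Theorem 4 to $\mathrm{dist}_\tau$ with $r=1/(K\tau)$, and choose a representative block in each part. For each block $P$, take a vector attaining the distance from $P$ to its representative. Let $y_{\tau,P}$ be the expectation of this vector.

Step 2: For each pair $p$, put

$$x_p=\frac{2c}{n^2\lambda(p)}+\sum_{\tau:\ p\text{ is }\tau\text{-far}}\frac{2c}{\tau}+\sum_{\tau:\ p\text{ is }\tau\text{-relevant}}2\,(y_{\tau,P}+y_{\tau,P'}). \tag{5}$$

Return $Y=V$ and balanced flows $f_p$ with $|f_p|\le x_p$.

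### 3.3 Routing of Pairs with Doubled Rates

Put $k=\lceil2\log n\rceil+2$, and define

$$\eta_i=2^{-i-1},\qquad\theta_i=\tfrac12-\eta_i\quad(0\le i\le k),\qquad\theta=\theta_k.$$

Then $\theta_0=0$, $\theta_i-\theta_{i-1}=\eta_i$ and $1/\theta\le2+n^{-2}$. Also put

$$\Lambda=\log(2n),\qquad M=\lceil32k\Lambda\ln\Lambda\rceil,\qquad\omega(v)=1+n\mu(v).$$

For an integer $j$, let $\ell_j(e)=\ell(e)$ if $\ell(e)\ge2^j/n$, and let $\ell_j(e)=0$ otherwise.

A function $\varphi:V\to\mathbf R$ is an *$(x,\theta_i)$-potential* if there are finite unions of intervals $J_e$, of measure at most $x(e)$, such that

$$\alpha\big(\{e\in\delta(\{\varphi>r\}) : r\notin J_e\}\big)\le\theta_i \tag{6}$$

for all but finitely many $r$. This property is preserved by negation, by adding a constant and by truncation. Multiplying $\varphi$ by a positive number multiplies $x$ by that number. A set $U\subseteq V$ is *$(i,j)$-wide* if some $(\ell_j,\theta_i)$-potential $\varphi$ satisfies $\max_U\varphi-\min_U\varphi\ge2^j/\eta_i$.

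**Procedure SPLIT$(U,i,j)$:**

Take such a $\varphi$ with $\min_U\varphi=0$. Put $\xi=2^j/((2M+1)\eta_i)$ and $U_r=\{v\in U:\varphi(v)\le r\xi\}$ for $r=0,\dots,M$. Replacing $\varphi$ by $\max_U\varphi-\varphi$ if necessary, assume $\omega(U_M)\le\omega(U)/2$.

Put $\gamma_r=\log(\omega(U)/\omega(U_r))$, and choose $r<M$ minimizing $\gamma_r/\gamma_{r+1}$. Replace $U$ by the two nonempty sets $U_r$ and $U-U_{r+1}$, and *discard* $U_{r+1}-U_r$.

Choose integers $j_-<j_+$ with $2^{j_-}/\eta_k\le\min\ell$ and $2^{j_+}\ge\ell(E)$.

**Routing III:**

Step 1: Do the following separately for each $i=1,\dots,k$. Start from the family $\{V\}$. For $j=j_+-1$ down to $j_-$, apply SPLIT until no member is $(i,j)$-wide, and record the family as $\mathcal P_{i,j}$.

Step 2: Let $Y$ be the set of vertices never discarded. Let $\mathcal P_j$ be the common refinement of $\mathcal P_{1,j},\dots,\mathcal P_{k,j}$ on $Y$, and put $\mathcal P_{j_+}=\{Y\}$. Call the parts *classes*, and choose a center in each.

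Step 3: For $j<j_+$ and $C\in\mathcal P_j$, consider the flows of value $\theta$, bounded by $\alpha$, from the center of $C$ to the center of the class of $\mathcal P_{j+1}$ containing $C$. Let $F_C$ be one minimizing $\ell\cdot|F_C|$.

Step 4: For $p=\{s,t\}\subseteq Y$, let $x_p$ be the maximum of $|F_C|$ over the classes $C$, of all levels, that contain exactly one of $s,t$. Take an $s$–$t$ flow of value $\theta$ bounded by $x_p$, and divide it by $\theta$ to obtain $f_p$.

The classes of $\mathcal P_{j_-}$ are singletons, because $(2^{j_-}/\eta_i)\chi_v$ is an $(\ell_{j_-},\theta_i)$-potential for every $v$.

## 4. The Validity and Competitive Ratios

We begin with Routing I.

**PROPOSITION 5.** The flow $f_b$ of Routing I is $O(q^2\log m)$-balanced for $b$.

(Proof) By the choice of $j_0$, there is a flow $g$ with $\partial g=b$ and $|g|\le w_{j_0}$. Hence $|R_{j_0}b|\le qw_{j_0}$ and $f_{j_0}^+=0$. The boundaries of the flows (4) therefore telescope to give

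$$\partial\Big(f_{j_1}^-+\sum_jF_j\Big)=b. \tag{7}$$

The second expression in (4) gives

$$|F_j|\le\Pi_j(qw_{j-1}+qw_j)\le3q^2w_j.$$

Thus $|\bar f|\le(q+3q^2(j_1-j_0))\alpha$.

Let $F=\sum_j(F_j-\bar F_j)$. If $w_j(e)<a/m$, then $w_j(e)=2^{-j}c(e)$. Summing a geometric series gives $|F(e)|\le6q^2a/m$. By (7), $\partial f'=b-\partial\bar f=\partial F$. Since $f'$ is acyclic, $|f'(e)|\le\|F\|_1\le6q^2a$. Finally, $\partial f_b=b$ by Step 3. □

**PROPOSITION 6.** Routing I has competitive ratio $O(q^3\log(m\alpha^*))$, where $\alpha^*=\max\alpha/\min\alpha$.

(Proof) Let $d$ and $(g_b)$ satisfy (2). We add a subscript $b$ to the flows of Routing I. Put $g_{b,j}=\max\{|g_b|-w_j,0\}$. Then

$$|R_jb|\le\Pi_j|g_b|\le qw_j+\Pi_jg_{b,j},$$

so that $|f_{b,j}^+|\le\Pi_jg_{b,j}$.

Since $g_b$ is balanced, $g_{b,j}$ vanishes on the edges where $w_j=\alpha$. On the other edges $c=2^jw_j$. Hence $\sum_bd(b)g_{b,j}\le2^jw_j$, and so

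$$\sum_bd(b)|f_{b,j}^+|\le q2^jw_j.$$

The first expression in (4), together with $w_{j-1}\le2w_j$, now gives

$$\sum_bd(b)|F_{b,j}|\le2q^2\,2^jw_j=2q^2\min\{2^j\alpha,c\}. \tag{8}$$

On an edge $e$, Step 2 keeps only indices with $2^j\le mc(e)/a$. Over the indices with $2^j\alpha(e)\le c(e)$, the minima in (8) sum to at most $2c(e)$. There are at most $1+\log(m\alpha^*)$ further indices. So the flows $\bar F_{b,j}$ contribute at most $2q^2(3+\log(m\alpha^*))c$ in total.

Each $g_b$ has an edge with $|g_b(e)|/c(e)\ge1/\lambda(b)$. Hence (2) implies $\sum_bd(b)/\lambda(b)\le m$. Since $|f_{b,j_1}^-|\le qc/(m\lambda(b))$, these flows contribute at most $qc$. Therefore $\sum_bd(b)|\bar f_b|\le Hc$ with $H=O(q^2\log(m\alpha^*))$.

Lastly,

$$|f_b'|\le|R\partial(g_b-\bar f_b)|\le\Pi(|g_b|+|\bar f_b|),$$

so the flows $f'_b$ contribute at most $q(1+H)c$. □

In Propositions 7–12 we consider only pairs, and we assume (A).

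**PROPOSITION 7.** Suppose that for all inputs $\ell,\mu$ there is a $\sigma$-balanced partial routing with $\mu(V-Y)\le1/8$ and $\ell\cdot L\le\Gamma$. Then $\rho_\sigma(N)\le4\Gamma$.

(Proof) Associate with each $\sigma$-balanced partial routing the matrix with entries

$$8\cdot[v\notin Y]+\frac{L(e)}{\Gamma c(e)}\qquad(v\in V,\ e\in E).$$

These matrices form a compact set. A positive probability distribution on $V\times E$ has marginals of the form $\mu$ and $(\ell(e)c(e):e\in E)$. Hence one of the matrices has mean at most 2 under it. By the separation theorem, some convex combination of the matrices is at most 2 in every entry.

Regard this combination as a random partial routing. Then $\Pr[v\notin Y]\le1/4$ for every $v$, and the expected load is at most $2\Gamma c$. Each pair $p$ lies in $Y$ with probability at least $1/2$. Let $f_p$ be its mean flow conditioned on this event. The resulting routing has load at most $4\Gamma c$. □

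**PROPOSITION 8.** Routing II is well defined, and it satisfies $\ell\cdot L=O(\sqrt n\log n)$.

(Proof) Consider a cut in $\mathcal C_\tau$ that separates $p$. Then $\lambda(p)<\tau$. If $p$ is not $\tau$-relevant, the first term of (5) covers the cut. If $p$ is $\tau$-far, the second term does.

In the remaining case, $P$ and $P'$ have the same representative with probability at least $1/2$. The cut then separates this representative from $P$ or from $P'$. So the third term covers the cut. By Proposition 1(i), $f_p$ exists.

Let $d$ and $(g_p)$ satisfy (2). Since $d(p)\le\lambda(p)$, the first terms of (5) contribute at most $c$ to the load. If $p$ is $\tau$-far, then $\ell\cdot|g_p|>1/(K\tau)$. By summing a geometric series, the second term of (5) is at most $4K(\ell\cdot|g_p|)c$. As $\sum_pd(p)\,\ell\cdot|g_p|\le1$, the second terms contribute at most $4Kc$.

For the third terms, let $n_\tau$ be the number of $\tau$-blocks containing an end of a $\tau$-relevant pair. Apply Theorem 3 with weights $\min\{\alpha,c/\tau\}$ to a set consisting of one vertex from each of these blocks. Every tree edge yields a set $S$ such that $\delta(S)$ has weight less than 1. With $Q=\{e\in\delta(S):\alpha(e)\le c(e)/\tau\}$, this is a cut of value less than $\tau$.

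A $\tau$-relevant pair with an end in $P$ is separated by the cut of a tree edge at $P$. By Proposition 1(iii), these pairs have total volume at most $\tau\deg_\tau(P)$, where $\deg_\tau$ is the degree in the tree. Consequently

$$L\le(1+4K)c+\sum_\tau\sum_P2\tau\deg_\tau(P)\,y_{\tau,P}.$$

Since $\ell\cdot y_{\tau,P}=O(\log n/(K\tau))$, we have

$$\ell\cdot L\le1+4K+O\Big(\frac{\log n}{K}\Big)\sum_\tau n_\tau.$$

Let $\nu(\tau)\le n$ be the number of all $\tau$-blocks, which is nondecreasing in $\tau$. A block counted by $n_\tau$ shares its $(\tau/n^2)$-block with another $\tau$-block. So $n_\tau\le2(\nu(\tau)-\nu(\tau/n^2))$, and telescoping gives $\sum_\tau n_\tau=O(n\log n)$. The choice of $K$ finishes the proof. □

We turn to Routing III.

**PROPOSITION 9.** We have $\mu(V-Y)\le1/8$.

(Proof) In SPLIT we have $\Lambda\ge\gamma_0\ge\dots\ge\gamma_M\ge1$. So the chosen $r$ satisfies

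$$\gamma_r/\gamma_{r+1}\le\Lambda^{1/M}\le1+2\ln\Lambda/M.$$

The discarded weight is

$$\omega(U_{r+1})\big(1-2^{-(\gamma_r-\gamma_{r+1})}\big)\le\frac{2\ln\Lambda}{M}\,\omega(U_{r+1})\,\gamma_{r+1}.$$

Charge $(2\ln\Lambda/M)\,\omega(v)\gamma_{r+1}$ to each $v\in U_{r+1}$. Any later member of the family that contains $v$ is a subset of $U_{r+1}$. Hence, for fixed $i$ and $v$, the numbers $\gamma_{r+1}$ in these charges sum to at most $\log\omega(V)=\Lambda$.

For each $i$, the discarded weight is thus at most $4n\Lambda\ln\Lambda/M\le n/(8k)$. Now use $\omega\ge n\mu$. □

**PROPOSITION 10.** Any two vertices $s,t$ in a class of $\mathcal P_j$ are joined by a flow $f$ of value $\theta$ with $|f|\le\alpha$ and $\ell\cdot|f|\le(k+1)2^j$.

(Proof) For $j=j_+$, any acyclic flow of value $\theta$ bounded by $\alpha$ will do. Let $j<j_+$. By linear programming duality, the minimum of $\ell_j\cdot|f|$ equals

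$$\theta\,(\varphi(s)-\varphi(t))-\sum_{e=uv}\alpha(e)\max\{|\varphi(u)-\varphi(v)|-\ell_j(e),\,0\} \tag{9}$$

for some $\varphi$ with $\varphi(s)\ge\varphi(t)$.

For $e=uv$, choose an interval $J_e$ between $\varphi(u)$ and $\varphi(v)$ of length $\min\{\ell_j(e),|\varphi(u)-\varphi(v)|\}$. Let $A(r)$ be the left side of (6). The sum in (9) is $\int A(r)\,dr$. Put

$$I_i=\{r\in[\varphi(t),\varphi(s)]:A(r)\le\theta_i\}.$$

Since $\theta-A(r)\le\sum_{i=1}^k\eta_i\,[A(r)\le\theta_i]$, the quantity (9) is at most $\sum_i\eta_i|I_i|$, where $|I_i|$ denotes the measure.

Define $\varphi_i(v)=|I_i\cap(-\infty,\varphi(v)]|$. This deletes the levels of $\varphi$ outside $I_i$ and translates the remaining ones. So $\varphi_i$ is an $(\ell_j,\theta_i)$-potential, with $\varphi_i(s)-\varphi_i(t)=|I_i|$. No member of $\mathcal P_{i,j}$ is $(i,j)$-wide, so $\eta_i|I_i|<2^j$.

Hence some acyclic $f$ has $\ell_j\cdot|f|\le k2^j$. Its paths have fewer than $n$ edges, so replacing $\ell_j$ by $\ell$ adds at most $2^j$. □

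To bound the volume leaving the classes, put

$$z_j(e)=\min\{1/\eta_k,\ (2M+1)\ell_j(e)/2^j\}.$$

This is nonincreasing in $j$. An *$(i,j)$-separator* is an $(\eta_iz_j,\theta_i)$-potential with values in $[0,1]$.

In SPLIT$(U,i,j)$, the truncation of $\varphi/\xi-r$ to $[0,1]$ is an $(i,j)$-separator, since its sets $J_e$ may be taken inside $[0,1]$. It equals 0 on one of the two new sets and 1 on the other. By looking at the first split that separates given members of $\mathcal P_{i,j}$, we obtain the following fact.

**(S)** For any two or more members of $\mathcal P_{i,j}$, some $(i,j)$-separator is constantly 0 or constantly 1 on each of them, and both values occur.

Fix $j<j_+$. The *type* of a pair separated by $\mathcal P_j$ is the largest $i$ such that $\mathcal P_{i,j}$ separates it. For $C\in\mathcal P_j$, let $W_h(C)$ be the maximum, over feasible demands, of the total volume of the pairs of type $h$ with an end in $C$.

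**PROPOSITION 11.** Let $B=c\cdot z_j$. For $1\le h\le k$ and $\tau>0$, at most $3(k+1)B/\tau$ classes $C\in\mathcal P_j$ satisfy $W_h(C)\ge\tau$.

(Proof) Call these classes heavy, and assume that one exists. Let $\mathcal Q_i$ be the common refinement of $\mathcal P_{i,j},\dots,\mathcal P_{k,j}$ on $Y$, with $\mathcal Q_{k+1}=\{Y\}$. Let $\nu_i$ be the number of parts of $\mathcal Q_i$ containing a heavy class. Then $\nu_1$ is the number of heavy classes, and it suffices to prove

$$\nu_i-\nu_{i+1}\le3B/\tau\quad(1\le i\le h),\qquad\nu_{h+1}\le3B/\tau. \tag{10}$$

Fix $i\le h+1$, and put $\eta=\eta_{\min\{i,h\}}$.

*A tree of separators.* We build a binary tree whose leaves are the $\nu_i$ parts. Given a family of at least two of them, take the largest $i'\ge i$ for which they do not all lie in one member of $\mathcal P_{i',j}$. Divide the family by an $(i',j)$-separator $\psi$ given by (S), and call $i'$ the *index* of this node. Then recur on both sides.

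There are $\nu_i-1$ inner nodes. If $i\le k$, the nodes of index greater than $i$ separate precisely the parts of $\mathcal Q_{i+1}$ that occur. So there are $\nu_{i+1}-1$ of them, and $\nu_i-\nu_{i+1}$ nodes have index $i$.

*Disjoint regions.* For a leaf $P$, take at each ancestor whichever of $\psi$ and $1-\psi$ equals 1 on $P$. Let $\psi_P$ be the minimum of these functions, with $\psi_P=1$ if there are none. The sets $\{\psi_P>1/2\}$ are pairwise disjoint. For $r\in(1/2,1)$, put $A_P=\{\psi_P>r\}$, which contains $P$.

For each $P$ and $v$, fix one of the functions that attains the minimum $\psi_P(v)$. Let $e=uv$ with $u\in A_P$ and $v\notin A_P$. Then $e$ crosses level $r$ of the function fixed for $P$ and $v$. Put $e$ into $X_P$ if $r$ belongs to the set $J_e$ of that function, and into $Q_P$ otherwise. Thus $\delta(A_P)=X_P\cup Q_P$.

An end $u$ of $e$ has $\psi_P(u)>1/2$ for at most one $P$, and the function used for that end does not depend on $r$. So for uniformly random $r$, the edge $e$ lies in at most $4\eta z_j(e)$ of the sets $X_P$ in expectation. Choose $r$, avoiding the finitely many exceptional levels in (6), so that

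$$\sum_Pc(X_P)\le4\eta B. \tag{11}$$

Each inner node supplies two functions. An edge is assigned through a given one of them to at most one $Q_P$, because its end above level $r$ determines $P$. By (6), a node of index $i'$ contributes at most $2\theta_{i'}=1-2\eta_{i'}$ to $\sum_P\alpha(Q_P)$. Therefore

$$\sum_P\big(1-\alpha(Q_P)\big)\ge\begin{cases}2\eta\,(\nu_i-\nu_{i+1})&(i\le h),\\ 0&(i=h+1).\end{cases} \tag{12}$$

*The flow of one pair.* Let $\{s,t\}$ have type $h$, with $s\in P$, and let $g$ be an acyclic balanced flow for it. If $t\notin A_P$, then

$$1-\alpha(Q_P)\le|g|(X_P). \tag{13}$$

If $t\in A_P$, every path of $g$ that leaves $A_P$ crosses $\delta(A_P)$ at least twice. So the paths staying in $A_P$ have total value at least $1-(\alpha(Q_P)+|g|(X_P))/2$.

By (S), these paths cross every level in $(0,1)$ of an $(h,j)$-separator. Integrating over the levels and using (6), their total value is at most $\theta_h+\eta_h\sum_{e\in E(A_P)}z_j(e)|g(e)|$. Since $\eta_h\le\eta$, the two bounds give

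$$1+2\eta_h-\alpha(Q_P)\le|g|(X_P)+2\eta\sum_{e\in E(A_P)}z_j(e)|g(e)|. \tag{14}$$

*Summation.* Each leaf $P$ contains a heavy class. So there is a feasible demand of total volume $\tau$ on pairs of type $h$ with an end in $P$. Multiply (13) or (14) by these volumes and use (2). This gives

$$\tau\big(1-\alpha(Q_P)\big)\le c(X_P)+2\eta\sum_{e\in E(A_P)}z_j(e)c(e). \tag{15}$$

By (11) and the disjointness of the regions, the right sides sum over $P$ to at most $6\eta B$. With (12), this proves (10) for $i\le h$.

For $i=h+1$, both ends of a pair of type $h$ lie in the same part $P$, so (14) always applies. We may then add $2\eta\tau$ to the left side of (15). Summing gives $2\eta\tau\nu_{h+1}\le6\eta B$. □

**PROPOSITION 12.** Routing III is well defined and $(2+n^{-2})$-balanced, and it satisfies $\ell\cdot L=O(\log^7n\log\log n)$.

(Proof) Follow the centers from $s$ up to the first class containing both $s$ and $t$, and then down to $t$. A set $S$ separating $s$ from $t$ separates two consecutive centers of this sequence. Hence $x_p(\delta(S))\ge\theta$, and the flow in Step 4 exists. Since $x_p\le\alpha$, we have $|f_p|\le\alpha/\theta$.

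By Proposition 11, the $r$-th largest of the numbers $W_h(C)$, $C\in\mathcal P_j$, is at most $3(k+1)\,c\cdot z_j/r$. Thus

$$\sum_{C\in\mathcal P_j}\sum_{h=1}^kW_h(C)=O(k^2\log n)\;c\cdot z_j.$$

The load is at most $\theta^{-1}\sum_j\sum_{C\in\mathcal P_j}\sum_hW_h(C)|F_C|$. By Proposition 10,

$$\ell\cdot L=O(k^3\log n)\sum_ec(e)\sum_j2^jz_j(e).$$

Here $2^jz_j(e)=\min\{2^{j+k+1},(2M+1)\ell_j(e)\}$. The terms with $2^{j+k+1}\le\ell(e)$ sum to at most $2\ell(e)$, and those with $2^j>n\ell(e)$ vanish. At most $k+2+\log n$ terms remain. So the inner sum is $O(M\log n)\,\ell(e)$.

Finally use $\ell\cdot c=1$, $k=O(\log n)$ and $M=O(\log^2n\log\log n)$. □

We can now state the main results. The first follows from Propositions 5 and 6.

**THEOREM 13.** Every undirected network has an $O(\log^2n\log m)$-balanced oblivious routing of all its commodities with competitive ratio $O(\log^3n\log(m\alpha^*))$.

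**THEOREM 14.** For the pairs of any undirected network $N$, we have $\rho_1(N)=O(\sqrt n\log n)$ and

$$\rho_\sigma(N)=O\big((2-\sigma)\sqrt n\log n+\log^7n\log\log n\big)\qquad(1\le\sigma\le2).$$

The constants are absolute. For rational $c,\alpha,\sigma$, a routing attaining $\rho_\sigma(N)$ can be found in polynomial time.

(Proof) First assume (A). Propositions 7 and 8 give the bound for $\sigma=1$.

Propositions 7, 9 and 12 give a $(2+n^{-2})$-balanced routing $(f_p)$ of ratio $O(\log^7n\log\log n)$. Take balanced flows $g_p^*$ with $|g_p^*|\le c/\lambda(p)$. The flows

$$(1-n^{-2})f_p+n^{-2}g_p^*$$

are 2-balanced. Since $d(p)\le\lambda(p)$ for feasible $d$, this change adds at most 1 to the ratio. For general $\sigma$, mix the routings for 1 and 2 with coefficients $2-\sigma$ and $\sigma-1$.

To remove (A), add a spanning tree of new edges with rate 1 and capacity $\varepsilon$. The feasible demands of $N$ remain feasible, and the bound $\rho$ just proved does not depend on $\varepsilon$. The flow of an original pair $p$ on a new edge is at most $\rho\varepsilon/\lambda(p)$, with $\lambda$ taken in $N$. A convergent subsequence as $\varepsilon\to0$ gives the required routing in $N$.

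The computation follows [1, 2]. Introduce variables $f_p$ and $x_p$, where $f_p$ has the boundary required by $p$ and $\pm f_p\le x_p\le\sigma\alpha$. For each edge $e$, the maximum of $\sum_pd(p)x_p(e)$ over feasible demands is a linear program of polynomial size in the variables $d(p)$, $d(p)g_p$ and bounds on $|d(p)g_p|$. Replace it by its dual, and require the dual objective to be at most $\rho c(e)$. Minimizing $\rho$ is then a single linear program of polynomial size. □

The lower bounds come from two examples.

**EXAMPLE 1** (pairs). Let $r=\lfloor\sqrt{n-1}\rfloor$, and take vertices $v_0,\dots,v_{r^2}$. Join $v_{i-1}$ and $v_i$ by an edge $e_i$ of capacity $r$ and an edge $e_i'$ of capacity 1. Join $v_0$ and $v_{r^2}$ by an edge $e_0$ of capacity $r$. Attach any remaining vertices as leaves, and let $\alpha\equiv1/2$.

Put $p_i=\{v_{i-1},v_i\}$. Volume 2 on every $p_i$ is feasible, using $e_i$ and $e_i'$. Volume $2r$ on a single $p_i$ is also feasible, with one half on $e_i$ and the other half going around the cycle. So a routing $(f_i)$ of ratio $\rho$ satisfies

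$$2\sum_i|f_i(e_0)|\le\rho r,\qquad2r\,|f_i(e_i')|\le\rho.$$

The edges $e_i,e_i',e_0$ separate $p_i$. If $f_i$ is $\sigma$-balanced, then $|f_i(e_i')|+|f_i(e_0)|\ge1-\sigma/2$. Summing over $i$ gives $r^2(1-\sigma/2)\le\rho r$. Hence

$$\rho_\sigma(N)\ge\tfrac12(2-\sigma)\lfloor\sqrt{n-1}\rfloor.$$

A tree with $\alpha\equiv1$ has ratio 1. So Theorem 14 is tight up to polylogarithmic factors throughout $1\le\sigma\le2$, and up to $O(\log n)$ at $\sigma=1$.

**EXAMPLE 2** (general commodities). Let $D\ge11$. Take the hypercube $\{0,1\}^D$, with edges of rate 1 and capacity $2^D$. Join every vertex to a new vertex $t$ by an edge of rate $D$ and capacity 1. Thus $n=2^D+1$ and $\alpha^*=D$.

Given $\sigma\ge1$, put $k=\lfloor D/(8\sigma)\rfloor$. For each subcube $T$ obtained by fixing $k$ coordinates, let the commodity $b_T$ send $D/4$ from every vertex of $T$ to $t$.

Let $(f_T)$ be any $\sigma$-balanced flows for these commodities. At most $\sigma k|T|\le D|T|/8$ can leave $T$ through cube edges. So the mean of $|f_T(vt)|$ over $v\in T$ is at least $D/8$. Averaging over all incidences $v\in T$, we find a vertex $v$ such that the mean of $|f_T(vt)|$ over the subcubes $T\ni v$ is at least $D/8$.

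We now route these same commodities so that no flow enters $t$ near $v$. Put $D'=D-k\ge7D/8$ and $r=\lfloor D'/4\rfloor\ge D/8$. Inside $T$, move all supply at distance less than $r$ from $v$ outward to distance $r$, spreading it evenly over the edges between consecutive layers. Then send everything directly to $t$. For $i\le r$ we have

$$\sum_{i'\le i}\binom{D'}{i'}\le\frac32\binom{D'}{i}.$$

So an edge leaving layer $i<r$ carries at most $(3D/8)/(D'-i)\le1$, and an edge to $t$ carries at most $3D/8$. These flows are balanced.

They use an edge $ut$ only if $u$ is at distance at least $r$ from $v$. Such a vertex $u$ lies in at most a fraction $(1-r/D)^k\le(7/8)^k$ of the subcubes $T\ni v$. Hence the total volume $(8/7)^k\cdot8/(3D)$, divided equally among these subcubes, is feasible. Under this demand, the flows $f_T$ put at least $(8/7)^k/3$ on the edge $vt$. The competitive ratio is therefore at least

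$$\frac13\Big(\frac87\Big)^{k}\ \ge\ \frac14\,(n-1)^{1/(42\sigma)}.$$

Thus a polylogarithmic ratio for general commodities requires $\sigma=\Omega(\log n/\log\log n)$. When $m$ and $\alpha^*$ are polynomial in $n$, Theorem 13 achieves such a ratio with $\sigma=O(\log^3n)$. We have not closed the gap between these two bounds.
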